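# Competitive Smoothing for Convex Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothing method replaces the maximum of $m$ functions by a differentiable function of their values. We ask how much more curved the result is than it has to be on the problem at hand. Suppose that the functions are convex with $L$-Lipschitz gradients, and that some function with an $L$-Lipschitz gradient lies between their maximum and its smoothing. For the exponential smoothing, the gradient is then $(1+2\ln m)L$-Lipschitz, and this factor is exact for even $m$. Among all smoothings that overestimate the maximum by a bounded amount and commute with the addition of constants, the best possible factor is $(2+o(1))\ln m/\ln\ln m$. It is attained asymptotically by an inverse power barrier whose parameter $q$ solves $q^q=m$. For twice continuously differentiable functions, we also show that the Hessians of the exponential smoothing are locally bounded, uniformly in the parameter, exactly when the maximum is differentiable.

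**Keywords:** minimax, smoothing method, exponential penalty, inverse power barrier, lower bound

## 1. Introduction

Let $m\ge2$ and $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$. The finite minimax problem is

$$\text{minimize } f(x)=\max_{1\le i\le m}f_i(x). \tag{1}$$

A common approach, which goes back to the penalty function of Kort and Bertsekas [8], is to replace $f$ by

$$f(x,\mu)=\mu\ln\sum_{i=1}^m\exp\big(f_i(x)/\mu\big),\qquad \mu>0. \tag{2}$$

Xu [13] analyses a Newton method for (2) under a condition, called (B), which asks that

$$c_1I\preceq\nabla_x^2f(x,\mu)\preceq c_2I$$

on a level set of $f$, with constants $c_1,c_2>0$ independent of $\mu\in(0,\mu_0]$.

Near a kink of $f$, every accurate approximation has large curvature, so the upper bound fails through no fault of (2). This raises a question. If $f$ itself does not force large curvature, how much can the smoothing create, and which smoothing creates the least?

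We call a function *$L$-smooth* if its gradient is $L$-Lipschitz on $\mathbb R^n$. We call $F$ an *$L$-family* if every $f_i$ is convex and $L$-smooth. The dimension $n$ is arbitrary, and $\mathbf 1$ denotes the vector of ones.

**Definition 1.1.** A *smoothing rule* is a differentiable function $\varphi:\mathbb R^m\to\mathbb R$ such that, for some finite $\varepsilon$,

$$\varphi(z+c\mathbf 1)=\varphi(z)+c,\qquad 0\le\varphi(z)-\max_iz_i\le\varepsilon\qquad(z\in\mathbb R^m,\ c\in\mathbb R).$$

The least such $\varepsilon$ is its *error*. Its *competitive ratio* $R(\varphi)$ is the least $R\le\infty$ such that $\varphi\circ F$ is $RL$-smooth whenever $F$ is an $L$-family and some $L$-smooth function $g$ satisfies

$$f\le g\le\varphi\circ F. \tag{3}$$

For $\delta\ge0$, the number $U(\varphi,\delta)$ is defined in the same way, with (3) replaced by $f\le g\le f+\delta$.

Thus $R(\varphi)$ compares the rule with every upper approximation that is at least as accurate at each point. The competitor $g$ may be tailored to the problem, while the rule sees only the $m$ function values. The number $U(\varphi,0)$ governs the constant $c_2$ in (B) when $f$ is smooth.

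Taking all $f_i(x)=x^2/2$ shows that $R,U\ge1$. The rescaled rule $\varphi_\mu(z)=\mu\varphi(z/\mu)$ satisfies $R(\varphi_\mu)=R(\varphi)$ and $U(\varphi_\mu,\mu\delta)=U(\varphi,\delta)$.

We show that the ratio of (2) is at most $1+2\ln m$, with equality for even $m$. Our main result is that this order is not optimal:

$$\inf_\varphi R(\varphi)=(2+o(1))\frac{\ln m}{\ln\ln m}\qquad(m\to\infty). \tag{4}$$

The upper bound comes from an explicit convex rule. The lower bound assumes neither convexity nor symmetry of the rule, and it uses only problems in one variable. The same argument shows that, for $\varepsilon\ge\delta>0$, the infimum of $U(\varphi,\delta)$ over rules of error at most $\varepsilon$ has order $1+\ln m/\ln(1+\varepsilon/\delta)$.

The standard estimates of Nesterov [9] and Beck and Teboulle [3] bound the curvature of (2) by $L+G^2/\mu$, where $G$ bounds the gradients of the $f_i$. Polak, Royset and Womersley [10] control the resulting ill-conditioning by adjusting $\mu$ adaptively. Epasto et al. [6] and Samakhoana and Grimmer [12] show that (2) is optimal up to a constant factor when the maximal error is weighed against smoothness in the infinity norm. The Euclidean version is solved in [11]. These results concern the worst kink, and do not compare a rule with the best approximation of a given $f$. To our knowledge that comparison has not been studied before.

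Several of our tools are known. Lemma 2.1 is a form of Glaeser's inequality [7]. Inverse powers appear in the least $p$th approach to minimax problems [5]. The rule of Section 3 is the conjugate of the Tsallis entropy, which is used to remove logarithmic factors in bandit problems [1, 2], and its Hessian bound (8) appears in [1]. Perturbation by signs is familiar from lower bounds for prediction with expert advice [4]. We apply it to an ordered weighted average that touches the rule from below.

Section 2 treats the exponential smoothing function and condition (B). The inverse power rule is analysed in Section 3, and its optimality is proved in Section 4. Section 5 gives examples, and Section 6 contains some remarks.

## 2. The exponential smoothing function

We begin with two lemmas that are used for both rules.

**Lemma 2.1.** *If $f_i$ is convex and differentiable, $g$ is $L$-smooth with $L>0$, and $g\ge f_i$, then*

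$$\|\nabla f_i(x)-\nabla g(x)\|^2\le2L\,(g(x)-f_i(x)).$$

**Proof:** For every $u$,

$$0\le g(x+u)-f_i(x+u)\le g(x)-f_i(x)+(\nabla g(x)-\nabla f_i(x))^Tu+\tfrac L2\|u\|^2.$$

Minimize the right-hand side over $u$. □

**Lemma 2.2.** *Let $\varphi$ be a convex $C^2$ rule with nonnegative partial derivatives, let $F$ be an $L$-family, and let $g\ge f$ be $L$-smooth. Suppose that, for every $x$,*

$$v^T\nabla^2\varphi(F(x))v\le K\quad\text{whenever}\quad v_i^2\le2(g(x)-f_i(x))\ \text{ for all } i.$$

*Then $\varphi\circ F$ is $(1+K)L$-smooth.*

**Proof:** The function $h=\varphi\circ F$ is convex and differentiable. By Definition 1.1, $\mathbf 1^T\nabla\varphi=1$ and $\nabla^2\varphi\,\mathbf 1=0$. Restrict all functions to a line with unit direction $u$. Then $h'$ is locally Lipschitz, and almost everywhere

$$h''=\sum_i\partial_i\varphi(F)\,f_i''+v^T\nabla^2\varphi(F)v,\qquad v_i=(\nabla f_i-\nabla g)^Tu.$$

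The first term is at most $L$. By Lemma 2.1, the second is at most $KL$. A convex differentiable function with this bound on every line is $(1+K)L$-smooth. □

The rule behind (2) is $\operatorname{lse}_\mu(z)=\mu\ln\sum_ie^{z_i/\mu}$. Its gradient $\lambda$ is a probability vector, and

$$\operatorname{lse}_\mu(z)-z_i=\mu\ln\frac1{\lambda_i},\qquad v^T\nabla^2\operatorname{lse}_\mu(z)v=\frac1\mu\Big[\sum_i\lambda_iv_i^2-\Big(\sum_i\lambda_iv_i\Big)^2\Big]. \tag{5}$$

**Proposition 2.1.** *Let $F$ be an $L$-family, and suppose that an $L$-smooth $g$ satisfies $f\le g\le f(\cdot,\mu)+\delta$ with $\delta\ge0$. Then $f(\cdot,\mu)$ is $(1+2\ln m+2\delta/\mu)L$-smooth. In particular, $R(\operatorname{lse}_\mu)\le1+2\ln m$.*

**Proof:** If $v_i^2\le2(g-f_i)$, then (5) gives $v_i^2\le2\delta+2\mu\ln(1/\lambda_i)$. Hence

$$v^T\nabla^2\operatorname{lse}_\mu(F)\,v\le\frac{2\delta}\mu+2\sum_i\lambda_i\ln\frac1{\lambda_i}\le\frac{2\delta}\mu+2\ln m.$$

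Now apply Lemma 2.2. □

A local version of this argument characterizes the upper bound in (B). No convexity is needed.

**Theorem 2.1.** *Let $f_1,\dots,f_m$ be $C^2$ on an open set $X$. The Hessians $\nabla_x^2f(x,\mu)$ are bounded on each compact subset of $X$, uniformly in $\mu\in(0,\mu_0]$, if and only if $f$ is differentiable on $X$.*

**Proof:** Suppose that the Hessians are bounded, and fix $x\in X$. Letting $\mu\to0$ gives

$$f(x+u)+f(x-u)-2f(x)\le c\|u\|^2$$

for small $u$. If $i$ and $j$ are active at $x$, the left-hand side is at least $(\nabla f_i(x)-\nabla f_j(x))^Tu-O(\|u\|^2)$. So all active gradients coincide, and $f$ is differentiable at $x$.

Conversely, let $f$ be differentiable. Then $\nabla f(x)=\nabla f_i(x)$ for every active $i$, since $f-f_i$ has a minimum at $x$. Take a closed ball $B\subset X$ of radius $2r$, and $L>0$ with $\|\nabla^2f_i\|\le L$ on $B$. An index that is active at a point $y$ close enough to $x$ is also active at $x$. Hence $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|$ for $x\in B$ and all nearby $y\in B$. Following segments, we find that $\nabla f$ is $L$-Lipschitz on $B$.

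Put $u_i=f-f_i\ge0$, and choose $L'\ge2L$ with $\|\nabla u_i\|\le L'r$ on $B$. For $x$ in the concentric ball of radius $r$,

$$0\le u_i\big(x-\nabla u_i(x)/L'\big)\le u_i(x)-\|\nabla u_i(x)\|^2/(2L').$$

Also $u_i\le\mu\ln(1/\lambda_i)$. The quadratic form in (5) is unchanged when a multiple of $\mathbf 1$ is added to $v$, so

$$\|\nabla_x^2f(x,\mu)\|\le L+\frac1\mu\sum_i\lambda_i\|\nabla u_i(x)\|^2\le L+2L'\ln m.$$

Finitely many such balls cover any compact subset of $X$. □

For strongly convex $C^2$ functions $f_i$, condition (B) therefore holds if $f$ is differentiable, and fails if $f$ has a kink in the interior of the level set. Strong convexity alone does not give (B), contrary to a step in the proof of [13, Theorem 3.2]. For instance, $f_{1,2}(x)=(x\pm1)^2$ gives $\nabla_x^2f(0,\mu)=2+4/\mu$.

## 3. The inverse power rule

For $q>1$, define

$$\psi_q(z)=\min_{t>\max_iz_i}\Big\{t+\frac1{q-1}\sum_{i=1}^m(t-z_i)^{1-q}\Big\}-\frac q{q-1}. \tag{6}$$

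The minimizer $t(z)$ is the unique root $t>\max_iz_i$ of the scalar equation

$$\sum_{i=1}^md_i^{-q}=1,\qquad d_i=t-z_i. \tag{7}$$

In particular, $t(z)\ge\max_iz_i+1$.

**Proposition 3.1.** *The function $\psi_q$ has the following properties.*

(i) *It is a convex $C^\infty$ rule with $\partial_i\psi_q=d_i^{-q}$, and*

$$v^T\nabla^2\psi_q(z)v\le q\sum_id_i^{-q-1}v_i^2. \tag{8}$$

(ii) *Its error is $\frac q{q-1}(m^{1/q}-1)$.*

(iii) *If $q^q\ge m$, then $\psi_q(z)\le t(z)$ for all $z$.*

**Proof:** The implicit function theorem shows that $t(z)$ is $C^\infty$. Differentiating (6) gives $\partial_i\psi_q=d_i^{-q}$. With $b_i=qd_i^{-q-1}$, differentiating once more and using (7) gives

$$v^T\nabla^2\psi_q\,v=\sum_ib_iv_i^2-\frac{(\sum_ib_iv_i)^2}{\sum_ib_i}.$$

This is nonnegative and satisfies (8). Clearly $\psi_q(z+c\mathbf 1)=\psi_q(z)+c$.

Keeping only the largest coordinate in (6) yields

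$$\psi_q(z)-\max_iz_i\ge\min_{d>0}\Big\{d+\frac{d^{1-q}}{q-1}\Big\}-\frac q{q-1}=0.$$

By monotonicity, $\psi_q(z)-\max_iz_i\le\psi_q(0)$, and $t(0)=m^{1/q}$. This proves (i) and (ii).

Finally, (7) and Jensen's inequality give $\sum_i(d_i^{-q})^{1-1/q}\le m^{1/q}$. Thus $\psi_q(z)-t(z)\le(m^{1/q}-q)/(q-1)$, which proves (iii). □

**Theorem 3.1.** *For every $q>1$ we have $U(\psi_q,1)\le1+2q$. If $q^q\ge m$, then also $R(\psi_q)\le1+2q$.*

**Proof:** In both cases the competitor satisfies $g(x)\le t(F(x))$. In the first case this follows from $g\le f+1$, and in the second from Proposition 3.1(iii). So $v_i^2\le2(g-f_i)$ implies $v_i^2\le2d_i$. By (7) and (8),

$$v^T\nabla^2\psi_q\,v\le2q\sum_id_i^{-q}=2q.$$

Lemma 2.2 completes the proof. □

**Corollary 3.1.** *Let the $f_i$ be $C^2$ with $\alpha I\preceq\nabla^2f_i\preceq LI$ on $\mathbb R^n$, where $\alpha>0$, and let $f$ be differentiable. Then the functions $\mu\psi_2(F(x)/\mu)$ satisfy* (B) *with $c_1=\alpha$ and $c_2=5L$, whatever the value of $m$.*

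**Proof:** The lower bound follows from the chain rule, since $\psi_2$ is convex and its gradient is a probability vector. By the proof of Theorem 2.1, $f$ is $L$-smooth. Apply Theorem 3.1 with $g=f$ and rescale. □

## 4. The lower bound

The idea is to touch an arbitrary rule from below by an ordered weighted average with harmonic weights. At the contact point we move the coordinates up and down alternately, by amounts that a smooth competitor can absorb. This reorders the coordinates and forces a large second difference.

Fix $\eta\in(0,1/4]$ and $T\ge1$, and put

$$N=\frac{3T}{\eta^2},\qquad \ell=\ln\Big(1+\frac mN\Big),\qquad\Lambda=\ln(4T).$$

Through Proposition 4.1 we assume that $\ell\ge\Lambda$. Note that $\Lambda>1$. Define

$$\omega(j)=\frac1\ell\ln\Big(1+\frac jN\Big),\qquad w_k=\omega(k)-\omega(k-1),\qquad W(z)=\max_\pi\sum_{k=1}^mw_kz_{\pi(k)},$$

where $\pi$ runs over all permutations. The weights $w_k$ are positive and decreasing, their sum is $1$, and $w_1\le1/(N\ell)\le1/T$.

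The next two lemmas use the following data. Let $0=a_1\le\dots\le a_m$, let $z=-a$, and let $r>0$. Put $\rho_k=(r^2+2a_k)^{1/2}$, and let $p\ge1$ be the number of indices with $\rho_k\le Tr$. Set

$$v_k=(-1)^k\rho_k\quad(k\le p),\qquad v_k=0\quad(k>p).$$

**Lemma 4.1.** *We have $|w^Tv|\le r$. If $\omega(p)\ge1-\eta$, then for some $s\in(0,r/2]$,*

$$\Delta:=W(z+sv)+W(z-sv)-2W(z)\ge(1-\eta)^4\,\frac\ell\Lambda\,s^2. \tag{9}$$

**Proof:** The $\rho_k$ are nondecreasing and the signs alternate, so all partial sums of $v$ have modulus at most $Tr$. Summation by parts gives $|w^Tv|\le w_1Tr\le r$.

Put

$$c=\frac{\eta r}2,\qquad s=\frac{c\Lambda}{(1-\eta^2)\,\ell\,\omega(p)}.$$

Since $\Lambda\le\ell$, $\eta\le1/4$ and $\omega(p)\ge3/4$, we have $s\le r/2$.

For a list $u$ of $p$ positive numbers, let $u_{(1)}\le\dots\le u_{(p)}$ be its rearrangement, and let $C_u(\tau)=\#\{k:u_k\le\tau\}$. Define

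$$\Gamma(u)=\frac12\sum_{k\le p}w_ku_{(k)}^2=\int_0^\infty\tau\,\big[\omega(p)-\omega(C_u(\tau))\big]\,d\tau. \tag{10}$$

Write $\rho=(\rho_1,\dots,\rho_p)$ and $u_k^\pm=\rho_k\mp(-1)^ks$. For $k\le p$,

$$z_k=\tfrac12(r^2-\rho_k^2),\qquad z_k\pm sv_k=\tfrac12\big(r^2+s^2-(u_k^\pm)^2\big).$$

We have $W(z)=w^Tz$. Bounding $W(z\pm sv)$ from below by reordering only the first $p$ coordinates, we obtain

$$\begin{aligned}\Delta&\ge\omega(p)s^2+2\Gamma(\rho)-\Gamma(u^+)-\Gamma(u^-)\\&=\Gamma(\rho+s\mathbf 1)+\Gamma(\rho-s\mathbf 1)-\Gamma(u^+)-\Gamma(u^-).\end{aligned} \tag{11}$$

For given $\tau$, put $i=C_\rho(\tau-s)$, $j=C_\rho(\tau+s)$ and $C_\pm=C_{u^\pm}(\tau)$. An index $k\le i$ is counted in both $C_+$ and $C_-$, and an index $k>j$ in neither. The remaining indices are counted alternately in one and in the other. Hence

$$C_++C_-=i+j,\qquad|C_+-C_-|\le1.$$

Outside $J=[r/2,2Tr]$ the four counts agree. So (10) and (11) give

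$$\ell\Delta\ge\int_J\tau\ln\frac{(N+C_+)(N+C_-)}{(N+i)(N+j)}\,d\tau.$$

Let $M=N+(i+j)/2$ and $D(\tau)=\ln\frac{N+j}{N+i}$. The numerator above is at least $M^2-1/4$, and the denominator equals $M^2/\cosh^2(D/2)$. Since $\ln(1-1/(4M^2))\ge-1/N^2$,

$$\ell\Delta\ge\int_J\tau\Big[2\ln\cosh\frac{D(\tau)}2-\frac1{N^2}\Big]d\tau. \tag{12}$$

The function $D$ is the increment, over an interval of length $2s$, of the monotone function $\ln(N+C_\rho)$. Therefore

$$\int_JD(\tau)\,d\tau=2s\,\ell\,\omega(p).$$

For $y\ge0$ and $0\le b\le\eta$, Young's inequality gives

$$\ln\cosh y\ge by-\int_0^b\operatorname{artanh}\xi\,d\xi\ge by-\frac{b^2}{2(1-\eta^2)}.$$

We use this in (12) with $b=c/\tau$, which is at most $\eta$ on $J$. As $\int_Jd\tau/\tau=\Lambda$,

$$\ell\Delta\ge2cs\,\ell\,\omega(p)-\frac{c^2\Lambda}{1-\eta^2}-\frac{2T^2r^2}{N^2}=\frac{c^2\Lambda}{1-\eta^2}-\frac89\eta^2c^2\ge c^2\Lambda.$$

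Dividing by $\ell s^2$ gives $\Delta/s^2\ge(1-\eta^2)^2\omega(p)^2\,\ell/\Lambda$, and (9) follows. □

We now realize the perturbation $z+xv$ by a problem that has a smooth competitor.

**Lemma 4.2.** *For $x\in\mathbb R$, let*

$$f_1(x)=v_1x+\frac{1+\eta}2\,(|x|-r)_+^2,\qquad f_k(x)=z_k+v_kx\quad(k\ge2). \tag{13}$$

*There is a $(1+2\eta)$-smooth function $g$ such that*

(a) $f\le g\le f+4r^2/\eta$ *on* $\mathbb R$,

(b) $g(x)=f(x)$ *for* $|x|\ge10r/\eta$, *and*

(c) $g(x)\le114r^2/\eta^2$ *for* $|x|\le10r/\eta$.

**Proof:** Let $P(x)=(r^2+x^2)/2$. For $k\ge2$ we have $f_k(x)\le-a_k+\rho_k|x|\le P(x)$.

Since $v_1=-r$, we have $P-f_1\le2r^2$ on $[-r,r]$. For $|x|=r+\xi$ with $\xi\ge0$,

$$P(x)-f_1(x)\le2r^2+2r\xi-\tfrac\eta2\xi^2.$$

Thus $P-f_1\le4r^2/\eta$ everywhere, and $P\le f_1$ for $|x|\ge6r/\eta$.

Let $\theta$ be the even $C^1$ function that equals $4r^2/\eta$ on $[0,6r/\eta]$, has second derivative $-\eta$ on $(6r/\eta,8r/\eta)$ and $\eta$ on $(8r/\eta,10r/\eta)$, and vanishes beyond $10r/\eta$. Then $g=f_1+\theta$ is $(1+2\eta)$-smooth and $g\ge\max\{f_1,P\}\ge f$. This gives (a) and (b). For $|x|\le10r/\eta$,

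$$g(x)\le10r^2/\eta+100r^2/\eta^2+4r^2/\eta,$$

which gives (c). □

**Proposition 4.1.** *Let $\varphi$ be a smoothing rule, assume $\ell\ge\Lambda$, and put $\gamma=(1-\eta)^4/(1+2\eta)$.*

(a) *If $T^2\ge1+288R(\varphi)/\eta^4$, then $R(\varphi)\ge\gamma\ell/\Lambda$.*

(b) *Let $\varepsilon,\delta>0$. If $\varphi$ has error at most $\varepsilon$ and $T^2\ge1+8\varepsilon/(\eta^2\delta)$, then $U(\varphi,\delta)\ge\gamma\ell/\Lambda$.*

**Proof:** The function $\varphi-W$ is continuous and invariant under the addition of constants. It is also at least $w_m(\max_iz_i-\min_iz_i)$. So it has a global minimizer $z$ with $\max_iz_i=0$.

Permuting the arguments of $\varphi$ changes neither $R$ nor $U$. We may therefore assume that $z=-a$ with $0=a_1\le\dots\le a_m$. Put $E=\varphi(z)\ge0$. For all $y\in\mathbb R^m$,

$$\varphi(y)-E\ge W(y)-W(z)\ge w^T(y-z). \tag{14}$$

In each case we shall choose $r$ so that $\omega(p)\ge1-\eta$ and the function $g$ of Lemma 4.2 is an admissible competitor.

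(a) Write $R=R(\varphi)$. First consider the auxiliary $1$-family

$$\tilde f_1(x)=x^2/2,\qquad\tilde f_k(x)=-a_k-\sqrt{2a_k}\,x\quad(k\ge2).$$

Its maximum is $\tilde f_1$, which is itself a competitor. So $\tilde h=\varphi\circ\tilde F$ is nonnegative and $R$-smooth. Let $S=\sum_kw_k\sqrt{2a_k}$. By (14), $\tilde h(x)\ge E-Sx$, with equality at $0$, and so $\tilde h'(0)=-S$. Hence $0\le\tilde h(S/R)\le E-S^2/(2R)$, that is,

$$\sum_kw_k\sqrt{2a_k}\le\sqrt{2RE}. \tag{15}$$

It follows that $E>0$. Otherwise $z=0$ and $\varphi(0)=0$, so every function $\varphi(y)-y_i$ would have a minimum at $0$. Then $\nabla\varphi(0)$ would equal every coordinate vector, which is impossible.

Take $r=\eta\sqrt E/12$. For $k>p$ we have $2a_k>(T^2-1)r^2\ge2RE/\eta^2$. By (15), these indices have total weight at most $\eta$, so $\omega(p)\ge1-\eta$.

Let $F$ be the family (13). Since $F(x)\ge z+xv$ coordinatewise, (14) and Lemmas 4.1 and 4.2(c) give

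$$\varphi(F(x))\ge E-r|x|\ge\frac{144r^2}{\eta^2}-\frac{10r^2}\eta\ge g(x)\qquad(|x|\le10r/\eta).$$

For all other $x$, $g(x)=f(x)\le\varphi(F(x))$. So $g$ satisfies (3).

(b) By minimality, $E+\sum_kw_ka_k=\varphi(z)-W(z)\le\varphi(0)\le\varepsilon$. Take $r^2=\eta\delta/4$. For $k>p$ we have $a_k>(T^2-1)r^2/2\ge\varepsilon/\eta$, so again $\omega(p)\ge1-\eta$. By Lemma 4.2(a), $f\le g\le f+\delta$.

To finish both cases, let $K$ denote $R(\varphi)$ or $U(\varphi,\delta)$, respectively. Since (13) is a $(1+2\eta)$-family, $\varphi\circ F$ is $(1+2\eta)K$-smooth. With $s$ from Lemma 4.1, we have $F(\pm s)=z\pm sv$. By (14) and (9),

$$(1+2\eta)Ks^2\ge\varphi(z+sv)+\varphi(z-sv)-2\varphi(z)\ge\Delta\ge(1-\eta)^4\frac\ell\Lambda s^2.\qquad\square$$

The main result now follows.

**Theorem 4.1.** *Let $q_m>1$ solve $q^q=m$. As $m\to\infty$, both $R(\psi_{q_m})$ and the infimum of $R(\varphi)$ over all smoothing rules equal*

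$$(2+o(1))\frac{\ln m}{\ln\ln m}.$$

**Proof:** We have $q_m=(1+o(1))\ln m/\ln\ln m$, so Theorem 3.1 gives the upper bound.

For the lower bound it suffices to consider rules with $R(\varphi)\le\ln m$. Fix $\eta$ and take $T^2=1+288\eta^{-4}\ln m$. Then

$$\ell=(1+o(1))\ln m,\qquad\Lambda=(\tfrac12+o(1))\ln\ln m.$$

For large $m$, Proposition 4.1(a) applies and gives $R(\varphi)\ge(2\gamma-o(1))\ln m/\ln\ln m$, uniformly in $\varphi$. Finally, $\gamma\to1$ as $\eta\to0$. □

The second theorem covers a maximum that lies within $\delta$ of a smooth function, as happens when a smooth semi-infinite maximum is discretized. It shows how much curvature can be saved by accepting an error larger than $\delta$.

**Theorem 4.2.** *For $\delta>0$ and $\kappa\ge1$, let $U^*(m,\kappa)$ be the infimum of $U(\varphi,\delta)$ over all rules of error at most $\kappa\delta$. By scaling, it does not depend on $\delta$.*

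(1) *There are absolute constants $c,C>0$ such that*

$$c\Big(1+\frac{\ln m}{\ln(1+\kappa)}\Big)\le U^*(m,\kappa)\le C\Big(1+\frac{\ln m}{\ln(1+\kappa)}\Big).$$

(2) *If $\kappa\to\infty$ and $\ln\kappa=o(\ln m)$, then $U^*(m,\kappa)=(2+o(1))\ln m/\ln\kappa$.*

**Proof:** Take $q=\max\{2,\ln m/\ln(1+\kappa/2)\}$. By Proposition 3.1(ii), the rule $\delta\psi_q(z/\delta)$ has error at most $2\delta(m^{1/q}-1)\le\kappa\delta$. Theorem 3.1 gives $U^*\le1+2q$, and both upper bounds follow.

For the lower bounds take $T^2=1+8\kappa/\eta^2$. In case (2), for fixed $\eta$, we have $\ell=(1+o(1))\ln m$ and $\Lambda=(\frac12+o(1))\ln\kappa$. Apply Proposition 4.1(b), and then let $\eta\to0$.

In case (1), take $\eta=1/4$. There is an absolute constant $A$ such that $\Lambda$ and $\ln N$ are at most $A\ln(1+\kappa)$. If $\ln m\ge2A\ln(1+\kappa)$, then $\ell\ge\frac12\ln m\ge\Lambda$, and Proposition 4.1(b) gives

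$$U^*\ge\frac{\gamma\ln m}{2A\ln(1+\kappa)}.$$

Together with $U^*\ge1$, which also covers the remaining values of $m$, this proves (1). □

## 5. Examples

The following examples show that the logarithm in Proposition 2.1 cannot be removed. By scaling we may take $\mu=1$. We write $h=f(\cdot,1)$.

**Example 1.** *For even $m$, $R(\operatorname{lse}_\mu)=1+2\ln m$.*

Put $b=\sqrt{2\ln m}$ and $a=b-\eta$, with $\eta>0$ small. Let $\chi(x)=x^2/2$ for $|x|\le\eta$, and $\chi(x)=\eta|x|-\eta^2/2$ otherwise. Consider the $1$-family

$$f_i(x)=(-1)^iax+\chi(x).$$

Then $f(x)=a|x|+\chi(x)$ and $h(x)=\ln m+\ln\cosh(ax)+\chi(x)$. The function

$$g(x)=\begin{cases}(b^2-\eta^2+x^2)/2,&|x|\le b,\\ b|x|-\eta^2/2,&|x|\ge b,\end{cases}$$

is $1$-smooth, satisfies $g\ge f$, and equals $f$ for $|x|\ge b$.

Since $\cosh(b^2)=(m^2+m^{-2})/2>m$, we have $\ln\cosh(ab)\ge b^2/2$ for small $\eta$. The ratio $u^{-2}\ln\cosh u$ decreases for $u>0$, so $\ln\cosh(ax)\ge x^2/2$ on $[-b,b]$. Hence $g\le h$ everywhere. Finally, $h''(0)=1+a^2$, which tends to $1+2\ln m$ as $\eta\to0$.

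**Example 2.** *Even when $f$ is itself smooth, the loss is logarithmic: $U(\operatorname{lse}_\mu,0)\ge2\ln m-2\ln\ln m-O(1)$.*

Put $t=\ln(m-1)-\ln\ln m>0$, and let

$$f_1(x)=x^2/2,\qquad f_i(x)=-t+(-1)^i\sqrt{2t}\,x\quad(i\ge2).$$

The lines are tangent to the parabola, so $f(x)=x^2/2$. At $x=0$ their weights $\lambda_i$ are equal and have sum $\ln m/(1+\ln m)$. By (5),

$$h''(0)\ge2t\,\frac{\ln m}{1+\ln m}-\frac{2t}{(m-1)^2}=2\ln m-2\ln\ln m-O(1).$$

In particular, $R(\operatorname{lse}_\mu)=(2+o(1))\ln m$ for odd $m$ as well. On the same problem, $\mu\psi_2(F/\mu)$ is $5$-smooth for every $m$ and $\mu$.

## 6. Concluding remarks

For smooth convex $f_i$, the exponential smoothing is never more than $1+2\ln m$ times as curved as the functions and a pointwise equally accurate competitor. The inverse power rule reduces this factor to $(2+o(1))\ln m/\ln\ln m$, at the cost of one scalar equation per evaluation, and no smoothing rule does asymptotically better.

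The pointwise comparison in (3) matters. If only the maximal errors are matched, then Theorem 4.2 with $\kappa=1$ shows that a factor of order $\ln m$ is unavoidable. Proposition 2.1 shows that (2), with $\mu=\delta/\ln m$, achieves $1+4\ln m$ in that setting. This agrees with the worst-case results of [6, 12].

We do not know the exact value of $\inf_\varphi R(\varphi)$ for fixed $m$, or the sharp constant in Theorem 4.2 for bounded $\kappa$.

## References

1. J. Abernethy, C. Lee and A. Tewari, "Fighting bandits with a new kind of smoothness," in Advances in Neural Information Processing Systems 28, 2015.
2. J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in Proceedings of the 22nd Conference on Learning Theory, 2009.
3. A. Beck and M. Teboulle, "Smoothing and first order methods: a unified framework," SIAM J. Optimization, vol. 22, pp. 557–580, 2012.
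4. N. Cesa-Bianchi, Y. Freund, D. Haussler, D.P. Helmbold, R.E. Schapire and M.K. Warmuth, "How to use expert advice," J. ACM, vol. 44, pp. 427–485, 1997.
5. C. Charalambous and J.W. Bandler, "Nonlinear minimax optimization as a sequence of least pth optimization with finite values of p," Internat. J. Systems Sci., vol. 7, pp. 377–391, 1976.
6. A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis, "Optimal approximation–smoothness tradeoffs for soft-max functions," arXiv:2010.11450, 2020.
7. G. Glaeser, "Racine carrée d'une fonction différentiable," Ann. Inst. Fourier, vol. 13, pp. 203–210, 1963.
8. B.W. Kort and D.P. Bertsekas, "A new penalty function method for constrained minimization," in Proceedings of the IEEE Conference on Decision and Control, New Orleans, 1972.
9. Yu. Nesterov, "Smooth minimization of non-smooth functions," Mathematical Programming, vol. 103, pp. 127–152, 2005.
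10. E. Polak, J.O. Royset and R.S. Womersley, "Algorithms with adaptive smoothing for finite minimax problems," J. Optimization Theory Appl., vol. 119, pp. 459–484, 2003.
11. T. Samakhoana and B. Grimmer, "The optimal smoothings of sublinear functions and convex cones," arXiv:2508.06681, 2025.
12. T. Samakhoana and B. Grimmer, "An elementary proof of the near optimality of LogSumExp smoothing," arXiv:2512.10825, 2025.
13. S. Xu, "Smoothing method for minimax problems," Computational Optimization and Applications, vol. 20, pp. 267–279, 2001.
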